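# Anticipated FBSDDEs with nondegenerate noise and the failure of Delarue's theorem under one delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Delarue's theorem, uniformly elliptic noise makes a Markovian forward-backward stochastic differential equation with smooth bounded coefficients uniquely solvable on every horizon, without monotonicity. We study what remains of this under one constant delay $\theta$. Our systems have bounded deterministic Lipschitz coefficients, and the forward coefficients do not depend on $z$. If the uniformly elliptic matrix $\sigma\sigma^\top$ does not depend on the backward variables, we prove unique solvability on every horizon, with delayed and anticipated terms of any size. For diffusion coefficients $\sigma(y)$ this condition is sharp. Let $\sigma(y)$ be smooth, bounded with all its derivatives, and uniformly elliptic, with $\sigma\sigma^\top$ nonconstant, and let $T>\theta$. Using finitely many auxiliary backward components, we construct one smooth bounded system with two adapted solutions and another with no solution adapted to the Brownian filtration. If a smooth path-dependent terminal value is allowed, uniqueness fails already for scalar equations.

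**Keywords:** Forward-backward equations; Anticipated; Delayed; Nondegenerate noise; Nonuniqueness; Nonexistence.

## 1. Introduction

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathscr F_t\}$. Its components may include both common and idiosyncratic noises. We write $\mathbb E_t$ for the conditional expectation given $\mathscr F_t$.

Optimal control of a delayed equation leads to a delayed forward equation coupled with an anticipated backward equation [5, 14]. There are two classical ways to solve a coupled system on a long horizon.

The first is monotonicity [8], later relaxed to domination-monotonicity (see [15]). Wu [18] takes this route for mean-field systems with delay, anticipation and common noise. He also requires the delayed, anticipated and mean-field terms to have sufficiently small Lipschitz constants.

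The second is nondegeneracy of the noise. It originates in the four step scheme of Ma, Protter and Yong [11] and culminates in Delarue's theorem [6]. It needs neither monotonicity nor smallness, it works in all dimensions, and it allows the diffusion coefficient to depend on $y$. Its proof, however, rests on estimates for finite-dimensional parabolic systems, and a delay makes the state infinite-dimensional.

This article asks whether the second route survives delay. Put
$$\mathfrak U(t)=\big(x(t),x(t-\theta),y(t),\mathbb E_t[y(t+\theta)]\big),\qquad \mathfrak m(t)=\big(\mathbb E[x(t)],\mathbb E[y(t)]\big),$$
and consider System $(\pi)$:
$$\begin{cases}
dx(t)=b(t,\mathfrak U(t),\mathfrak m(t))\,dt+\sigma(t,\mathfrak U(t),\mathfrak m(t))\,dB(t),& t\in[0,T],\\
dy(t)=-f(t,\mathfrak U(t),\mathfrak m(t),z(t))\,dt+z(t)\,dB(t),& t\in[0,T],\\
x(0)=\Psi(y(0)),\quad x(t)=\ddot\Psi(t,\mathbb E[y(t+\theta)]),& t\in[-\theta,0),\\
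y(T)=\Phi(x(T)),\quad y(t)=\eta(t),& t\in(T,T+\theta].
\end{cases}$$
Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, and the initial couplings are those of [18]. We call the system *plain* if $\mathfrak m$ is absent and $\Psi,\ddot\Psi$ do not depend on $y$, so that the initial path is given.

The closest earlier results are the following. For delayed systems, Aman and Manga [1] assume a small horizon or a small Lipschitz constant. For path-dependent systems, Hu, Ren and Touzi [7] extend the decoupling fields of [12] and obtain global solutions under structural conditions. For nondegenerate mean-field systems without delay, Carmona and Delarue [4] prove existence and show that mean-field terms can destroy uniqueness. To our knowledge, it was not known whether delay alone can destroy existence or uniqueness for smooth, bounded, deterministic and uniformly elliptic coefficients.

Our main contributions are these.

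- If $\sigma\sigma^\top$ does not depend on the backward variables, every bounded Lipschitz uniformly elliptic System $(\pi)$ has a solution. It is unique in the plain case. No monotonicity or smallness is needed (Theorem 4.3).
- The scalar equation $dX=\varsigma(Y)\,dB$, $Y_t=\mathbb E_t[G(X)]$ has two solutions for a suitable smooth bounded path functional $G$, as soon as $|\varsigma|$ is nondegenerate and has a nonzero derivative (Theorem 5.3).
- Fix a smooth uniformly elliptic $\sigma(y)$, bounded with all its derivatives, and any $T>\theta$. Allow 18 auxiliary backward components. Then existence for all smooth plain systems, uniqueness for all of them, and constancy of $\sigma\sigma^\top$ are equivalent (Theorem 6.2). This is the main result.

The reason for the dichotomy is that a short piece of the path reveals little about the drift, but reveals a fixed amount about the volatility however short it is. The delay feeds these observations back into $y$. Infinitely many short intervals then act as an amplifier of infinite gain, although the coefficients are smooth.

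Section 4 adapts known ideas: change of measure as in the weak formulation [2], BMO estimates for quadratic systems [9], iteration of decoupling fields [3], and the Schauder argument of [4]. The main new arguments are in Sections 5 and 6. Measuring volatility by cosines of increments is familiar in statistics [16], and the last step of the nonexistence proof is Tsirelson's [17]. We do not treat the conditional means given the common noise that appear in [18], forward coefficients depending on $z$, or weak solutions.

## 2. Notations

For a path $\mathbf x$, put $\|\mathbf x\|_t=\sup_{0\le s\le t}|\mathbf x(s)|$. Norms in $L^q(\Omega)$ are written $\|\cdot\|_{L^q}$. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. We identify $\mathbb C$ with $\mathbb R^2$, and we fix a smooth probability density $\chi$ with compact support in $(0,1)$.

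A *solution* of $(\pi)$ is an $\mathbb F$-adapted triple with $x,y$ continuous on $[0,T]$ and
$$\mathbb E\Big[\|x\|_T^2+\|y\|_T^2+\int_0^T|z|^2dt\Big]<\infty .$$

For a differentiable function $u$, the *slope* $u[j,j']$ is $(u(j)-u(j'))/(j-j')$ if $j\neq j'$, and $u'(j)$ if $j=j'$.

## 3. Assumptions

**Assumption 1.** The functions $b,\sigma,f,\Phi,\Psi,\ddot\Psi,\eta$ are deterministic, Borel and bounded. They are Lipschitz in all variables other than $t$, uniformly in $t$. Moreover $\sigma\sigma^\top\ge\kappa\,\mathbb I_n$ for some $\kappa>0$.

**Assumption 2.** The matrix $\sigma\sigma^\top$ does not depend on $y(t)$ or on $\mathbb E_t[y(t+\theta)]$.

For the scalar equation of Section 5 we use the following condition.

**Assumption 3.** We have $\varsigma\in C_b^\infty(\mathbb R;\mathbb R^{1\times d})$, and $\alpha:=|\varsigma|^2$ satisfies $\alpha(0)>0$ and $\alpha'(0)<0$.

Any point where $\alpha'\neq0$ can be brought to this form by a translation and a reflection. The letter $C$ denotes a constant that may change from line to line.

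## 4. Well-posedness of anticipated FBSDDEs

Assumptions 1 and 2 hold in this section.

Fix $\mathfrak m=(\mathfrak m_1,\mathfrak m_2)\in C([0,T];\mathbb R^{n+m})$ and extend $\mathfrak m_2$ by $\eta$ after $T$. Substitute $\mathfrak m$ for the means in $(\pi)$, and $\mathfrak m_2(0)$ for the argument of $\Psi$. This gives a plain system. We absorb its initial path into the coefficients and write them as functions of $(t,\mathbf x,v,z)$, where $v$ stands for $(y(t),\mathbb E_t[y(t+\theta)])$. They are Lipschitz with respect to $\|\mathbf x\|_t$, $v$, $z$ and $\|\mathfrak m\|_T$. So are the bounded functions
$$\Sigma=(\sigma\sigma^\top)^{1/2},\qquad O=\Sigma^{-1}\sigma,\qquad \lambda=\Sigma^{-1}b .$$
Note that $\Sigma$ does not depend on $v$, and that $OO^\top=\mathbb I_n$.

### 4.1 Prior estimates

In this subsection we work in the filtration of an $n$-dimensional Brownian motion $W$. Let $X=X^{t,\mathbf x}$ equal $\mathbf x$ up to time $t$ and solve $dX=\Sigma(s,X)\,dW$ afterwards. Given a bounded progressive process $v$, solve the Lipschitz backward equation
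$$Y_s=\Phi(X_T)+\int_s^T\big[f(r,X,v_r,\zeta_rO_r)+\zeta_r\lambda_r\big]dr-\int_s^T\zeta_r\,dW_r, \tag{4.1}$$
where $O_r,\lambda_r$ are evaluated at $(r,X,v_r)$. Extend $Y$ by $\eta$ after $T$. With $\mathbb E^\lambda$ as in Lemma 7.2, define
$$\Gamma(X,v)_s=\big(Y_s,\ \mathbb E^\lambda_s[Y_{s+\theta}]\big).$$

Taking $\mathbb E_s^\lambda$ in (4.1) gives $|\Gamma|\le C$, independently of $v$. Itô's formula for $|Y|^2$ and Lemma 7.1(ii) then give
$$\mathbb E_s\Big[\Big(\int_s^T|\zeta|^2dr\Big)^2\Big]\le C. \tag{4.2}$$

**Lemma 4.1.** *Consider two sets of data $(X,v,\mathfrak m)$ and $(X',v',\mathfrak m')$. Let $D\ge0$ be adapted and nondecreasing, with $\mathbb E_s[D_T^4]\le CD_s^4$. Suppose that, for some $\iota\in\{0,1\}$ and a deterministic function $\ell$,*
$$\|X-X'\|_s+\|\mathfrak m-\mathfrak m'\|_T\le\iota D_s,\qquad |v_s-v_s'|\le\ell(s)D_s\qquad(t\le s\le T).$$
*Then*
$$|\Gamma(X,v)_s-\Gamma(X',v')_s|^2\le C\Big(\iota+\int_s^T\ell^2dr\Big)D_s^2 .$$

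*Proof.* Evaluated at $\zeta'$, the two drivers in (4.1) differ by at most $C(1+|\zeta'|)(\iota+\ell)D$. By Lemma 7.1(i) and the Cauchy–Schwarz inequality,
$$|Y_s-Y_s'|^2\le C\Big(\iota+\int_s^T\ell^2dr\Big)\mathbb E_s\Big[D_T^2\Big(1+\int_s^T|\zeta'|^2dr\Big)\Big].$$
By (4.2), this proves the bound for the first component.

By Lemma 7.2, the squared difference of the second components is at most
$$C\,\mathbb E_s|Y_{s+\theta}-Y'_{s+\theta}|^2+C\,\mathbb E_s^\lambda\int_s^T|\lambda-\lambda'|^2dr .$$
The first term is controlled by the bound just proved. For the second, use $|\lambda-\lambda'|\le C(\iota+\ell)D$ and $\mathbb E_s^\lambda[D_T^2]\le CD_s^2$. ∎

### 4.2 Method of decoupling fields

**Lemma 4.2.** *There is a bounded nonanticipative Borel function $v(t,\mathbf x)$, Lipschitz with respect to $\|\mathbf x\|_t$ and $\|\mathfrak m\|_T$, such that $\Gamma(X,v(\cdot,X))_s=v(s,X)$ for every $X=X^{t,\mathbf x}$ and $s\ge t$.*

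*Proof.* Set $v_0=0$ and $v_{k+1}(t,\mathbf x)=\Gamma(X^{t,\mathbf x},v_k(\cdot,X^{t,\mathbf x}))_t$. The flow property of $X$ and uniqueness for (4.1) give $\Gamma(X,v_k(\cdot,X))_s=v_{k+1}(s,X)$.

Lemma 4.1 with $\iota=0$ and $D=1$ yields
$$\sup_{\mathbf x}|v_{k+1}-v_k|^2(t,\mathbf x)\le C\int_t^T\sup_{\mathbf x}|v_k-v_{k-1}|^2(s,\mathbf x)\,ds .$$
Hence $v_k$ converges uniformly, and the limit is a fixed point.

Next take $\iota=1$ and $D_s=\|X-X'\|_s+\|\mathfrak m-\mathfrak m'\|_T$. The moment condition on $D$ is the usual estimate for Lipschitz stochastic equations. The Lipschitz constants $\ell_k(t)$ of $v_k(t,\cdot)$ therefore satisfy $\ell_{k+1}(t)^2\le C(1+\int_t^T\ell_k^2ds)$. Thus $\ell_k^2\le Ce^{CT}$ for all $k$. ∎

**Theorem 4.3.** *Under Assumptions 1 and 2, System $(\pi)$ has a solution for all $T,\theta>0$. If the system is plain, the solution is unique.*

*Proof.* **Step 1: existence for fixed $\mathfrak m$.** Let $x$ solve the Lipschitz equation
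$$dx=b(t,x,v(t,x))\,dt+\sigma(t,x,v(t,x))\,dB. \tag{4.3}$$
Put $W=\int_0^\cdot(O\,dB+\lambda\,dt)$. By the theorems of Lévy and Girsanov, $W$ is an $\mathbb F$-Brownian motion under an equivalent measure $\mathbb Q$. Moreover $dx=\Sigma\,dW$, and $d\mathbb P/d\mathbb Q$ is the stochastic exponential of $\int\lambda^\top dW$.

Apply Lemma 4.2 under $\mathbb Q$, and set $y=Y$ and $z=\zeta O$. Then $v(t,x)=(y(t),\mathbb E_t[y(t+\theta)])$, and (4.1) becomes the backward equation of $(\pi)$.

**Step 2: uniqueness for fixed $\mathfrak m$.** Let $(x,y,z)$ be any solution. The process $\hat v_t=(y(t),\mathbb E_t[y(t+\theta)])$ is bounded. Write $\hat O,\hat\lambda$ for the coefficients at $\hat v$, and $O,\lambda$ for those at $v(t,x)$.

Define $W$ and $\mathbb Q$ as in Step 1, using $\hat O$ and $\hat\lambda$. Again $dx=\Sigma\,dW$. By Lemma 4.2, $v(t,x)=(Y_t,\mathbb E_t^\lambda[Y_{t+\theta}])$, where the change of measure is relative to $\mathbb Q$ and
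$$dY=-\big[f(t,x,v,\zeta O)+\zeta(\lambda-\hat\lambda)\big]dt+\zeta\hat O\,dB .$$

Let $\ell(t)=\sup_{s\ge t}\|\hat v_s-v(s,x)\|_{L^\infty}$. The drivers of $y$ and $Y$ differ by at most $C|z-\zeta\hat O|+C(1+|\zeta|)\ell$. Also $|\lambda-\hat\lambda|\le C\ell$. As in Lemma 4.1, we obtain $\ell(t)^2\le C\int_t^T\ell^2ds$. Hence $\ell=0$ and $x$ solves (4.3), which determines $(x,y,z)$.

**Step 3: the means.** By Lemma 4.2 and (4.3), the map $\mathfrak m\mapsto(\mathbb E[x],\mathbb E[y])$ is continuous on $C([0,T];\mathbb R^{n+m})$. Its range is bounded and equi-Lipschitz, because the coefficients are bounded. Schauder's theorem gives a fixed point. Since $y(0)$ is deterministic, the fixed point solves $(\pi)$. ∎

## 5. Ill-posedness of a scalar path-dependent equation

Assumption 3 holds in this section. For $X\in C([0,1])$ put
$$\phi(X)=\Big|\int_0^1\chi(t)e^{iX_t}dt\Big|^2=\iint\chi(s)\chi(t)\cos(X_t-X_s)\,ds\,dt .$$
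Then $0\le\phi\le1$, and $\phi$ depends only on the increments of $X$. Its Fréchet derivatives satisfy $\|D\phi\|\le2$ and $\|D^2\phi\|\le4$.

Since $\mathbb E\phi(\varsigma(r)B)=\iint\chi(s)\chi(t)e^{-\alpha(r)|t-s|/2}ds\,dt$, differentiation at $r=0$ gives
$$\mu:=\mathbb E\big[D\phi(\varsigma(0)B)[\varsigma'(0)B]\big]>0. \tag{5.1}$$

Let $\delta>0$ be small and put $A=\delta^2$. **The constants $C$ and $M$ of this section depend only on $\varsigma$ and $\chi$.**

### 5.1 Prior estimates

Let $\mathscr C$ be the class of differentiable functions $u:\mathbb R\to\mathbb R$ with $0<u'\le\delta$ and $u(\pm\infty)=\pm A$. For $u\in\mathscr C$ and $j\in\mathbb R$, consider on $[0,1]$
$$X=\int_0^\cdot\varsigma(Y)\,dB,\qquad Y_t=\mathbb E_t\big[u(j+\phi(X))\big]. \tag{5.2}$$
This is a fixed point problem for $Y_1\in L^2$ with Lipschitz constant $C\delta$. It therefore has a unique solution, which is Lipschitz in $j$ as an element of $L^2$. The same contraction gives uniqueness when the initial $\sigma$-field is nontrivial and $j$ is measurable with respect to it. Define $\mathcal Su(j)=Y_0$.

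For the solutions $(X,Y)$ and $(X',Y')$ belonging to $j$ and $j'$, put
$$\rho=u[\,j+\phi(X),\ j'+\phi(X')\,],\qquad p=(\mathcal Su)[j,j'].$$

**Lemma 5.1.** *There is $M>0$ such that the following holds with $h(r)=r-Mr^2$, for all sufficiently small $\delta$ and all $u\in\mathscr C$. We have $\mathcal Su\in\mathscr C$ and $u(j)\le\mathcal Su(j)\le u(j+1)$. Moreover:*

1. $\frac12\mathbb E\rho\le p\le2\mathbb E\rho$ *and* $h(p)\ge\mathbb E\big[h(\rho)+\frac\mu4\rho^2\big]$;
2. $\mathbb E|Y_1-Y_1'|^{1/2}\le(1+Cp^2)\,|Y_0-Y_0'|^{1/2}$;
3. *if $j=j'$, then* $\operatorname{Var}(Y_1)\le C\,\mathbb E\rho^2$.

*Proof.* The bounds $u(j)\le\mathcal Su(j)\le u(j+1)$ follow from $0\le\phi\le1$. They also give the limits at $\pm\infty$.

**Step 1: linearization.** Let $j\ne j'$ and put
$$Q=\frac{Y_1-Y_1'}{j-j'},\qquad \xi=\frac{\phi(X)-\phi(X')}{j-j'} .$$
Then
$$p=\mathbb EQ,\qquad Q=\rho(1+\xi),\qquad \xi=\mathcal TQ, \tag{5.3}$$
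where $\mathcal T$ is the linear operator
$$\mathcal TV=\Big(\int_0^1D\phi(X'+r(X-X'))\,dr\Big)\Big[\int_0^\cdot\mathbb E_t[V]\,\varsigma[Y_t,Y_t']\,dB_t\Big].$$
By the Burkholder–Davis–Gundy inequality, $\mathcal T$ has norm at most $C$ on $L^2$ and on $L^3$. Since $0<\rho\le\delta$, for $q=2,3$ we get
$$\|\xi\|_{L^q}\le C\|\rho\|_{L^q},\qquad \|Q-\rho\|_{L^q}\le C\delta\|\rho\|_{L^q}. \tag{5.4}$$
Since $|Y|,|Y'|\le A$, both $X$ and $X'$ are within $CA$ of $\varsigma(0)B$ in $L^2(\Omega;C([0,1]))$. Hence (5.1) gives $|\mathbb E[\mathcal T1]-\mu|\le CA$.

As $j'\to j$, the variable $\rho$ converges boundedly in probability to $u'(j+\phi(X))$, and $\mathcal T$ converges strongly on $L^2$. So the Neumann series $Q=\sum_{l\ge0}(\rho\mathcal T)^l\rho$ converges in $L^2$ as $j'\to j$. Thus $\mathcal Su$ is differentiable, and assertion 1 for $j=j'$ follows from the case $j\ne j'$.

**Step 2: assertion 1.** Write $\bar\rho=\mathbb E\rho$ and $w^2=\operatorname{Var}\rho$. By (5.3) and (5.4),
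$$|p-\bar\rho|\le C\,\mathbb E\rho^2\le C\delta\bar\rho .$$
This gives the first claim, and also $p^2\le\bar\rho^2+C\delta\,\mathbb E\rho^2$.

Now split $\rho=\bar\rho+(\rho-\bar\rho)$ in the quadratic term:
$$\begin{aligned}
p&\ge\bar\rho+\mathbb E[\rho\,\mathcal T\rho]-C\delta\,\mathbb E\rho^2\\
&\ge\bar\rho+(\mu-CA)\bar\rho^2-C(\bar\rho w+w^2)-C\delta\,\mathbb E\rho^2\\
&\ge\bar\rho+\tfrac\mu2\mathbb E\rho^2-Mw^2 .
\end{aligned}$$
The last line holds for a suitable $M$ by Young's inequality. Subtracting $Mp^2$ and using $\bar\rho^2+w^2=\mathbb E\rho^2$, we obtain
$$h(p)\ge\mathbb Eh(\rho)+\big(\tfrac\mu2-CM\delta\big)\mathbb E\rho^2 .$$

**Step 3: assertion 2.** We may assume $j\neq j'$. Put $R=Q/p$ and $H=\mathbb E[(|R|^{1/2}-1)^2]$. Since $\mathbb ER=1$,
$$\mathbb E|R|^{1/2}=1+\mathbb ER^--\tfrac12H. \tag{5.5}$$
By (5.3), $Q^-\le|\xi|^3$, so $\mathbb ER^-\le C\,\mathbb E\rho^3/p$. We bound $\rho^3$ on three events.

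- If $|\xi|>\frac12$, then $\rho^3\le8\delta^3|\xi|^3$.
- If $|\xi|\le\frac12$ and $R\le4$, then $\rho\le2Q\le8p$.
- If $|\xi|\le\frac12$ and $R>4$, then $\rho^3\le2\delta^2pR\le8\delta^2p\,(R^{1/2}-1)^2$.

By (5.4), the first contribution can be absorbed into $\mathbb E\rho^3$. Hence $\mathbb E\rho^3\le Cp^3+C\delta^2pH$. For small $\delta$, (5.5) now gives $\mathbb E|R|^{1/2}\le1+Cp^2$.

**Step 4: assertion 3.** Let $\tilde B$ be an independent copy of $B$, and put $B^\varepsilon=B\cos\varepsilon+\tilde B\sin\varepsilon$. Let $(X^\varepsilon,Y^\varepsilon)$ solve (5.2) with $B^\varepsilon$ in place of $B$. Both $Y$ and $Y^\varepsilon$ are martingales in the joint filtration, and
$$X^\varepsilon-X=\int_0^\cdot(\varsigma(Y^\varepsilon)-\varsigma(Y))\,dB^\varepsilon+\sin\varepsilon\int_0^\cdot\varsigma(Y)\,d\tilde B+(\cos\varepsilon-1)X .$$

Let $\rho_\varepsilon=u[j+\phi(X),j+\phi(X^\varepsilon)]$ and $N=\|\int_0^\cdot\varsigma(Y)\,d\tilde B\|_1$. Then $|Y_1^\varepsilon-Y_1|\le2\rho_\varepsilon\|X^\varepsilon-X\|_1$. After absorbing the contribution of the first integral,
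$$\|Y_1^\varepsilon-Y_1\|_{L^2}\le C\varepsilon\|\rho_\varepsilon N\|_{L^2}+C\varepsilon^2 .$$
As $\varepsilon\to0$, we have $\rho_\varepsilon\to\rho$ boundedly in probability. Also $\mathbb E[N^2\mid B]\le C$. Lemma 7.3(i) gives assertion 3.

**Step 5: the bound $(\mathcal Su)'\le\delta$.** For a bounded progressive $\mathbb R^d$-valued process $\beta$, put
$$G=D\phi(\varsigma(0)B)\Big[\int_0^\cdot\varsigma(0)\beta\,dt\Big].$$
The variable $\phi(\varsigma(0)B)$ is not constant. By Lemma 7.3(ii) and martingale representation, $\mathbb EG\ne0$ for some $\beta$. Multiplying $\beta$ by a small constant of the right sign, we arrange that
$$\kappa_0:=\|1+G\|_{L^2}<1 .$$
This choice depends only on $\varsigma$ and $\chi$.

The process $B+\varepsilon\int_0^\cdot\beta\,dt$ is a Brownian motion under an equivalent measure. Let $(\hat X,\hat Y)$ be the solution of (5.2) driven by it, with $j+\varepsilon$ in place of $j$. Then $\hat Y_0=\mathcal Su(j+\varepsilon)$. Put $\Delta=\|\hat Y_1-Y_1\|_{L^2(\mathbb P)}$.

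Lemma 7.2 gives $|\hat Y_t-\mathbb E_t\hat Y_1|\le CA\varepsilon$. Hence
$$\|\hat Y_t-Y_t\|_{L^2}\le\Delta+CA\varepsilon. \tag{5.6}$$
It follows that $\hat X-X-\varepsilon\int_0^\cdot\varsigma(0)\beta\,dt$ has norm at most $C(\Delta+A\varepsilon)$ in $L^2(\Omega;C([0,1]))$. Therefore
$$\Delta\le\delta\,\|\varepsilon+\phi(\hat X)-\phi(X)\|_{L^2}\le\delta\big(\kappa_0\varepsilon+C(\varepsilon^2+A\varepsilon+\Delta)\big).$$
Use (5.6) at $t=0$, let $\varepsilon\to0$, and recall that $A=\delta^2$. We obtain $(\mathcal Su)'\le\kappa_0\delta+C\delta^2\le\delta$. Finally, $(\mathcal Su)'>0$ by assertion 1. ∎

### 5.2 Method of amplification

Fix $\delta$ as in Lemma 5.1, so small that $A\le\frac12$ and $r/2\le h(r)\le r$ on $[0,2\delta]$. For a small $\gamma\in(0,\frac12)$, put
$$\gamma_k=\gamma k^{-2/3},\qquad c_1=1,\qquad c_{k+1}=(1-\gamma_k)c_k,\qquad r_k=\sum_{l\ge k}c_l .$$
Then $\sum\gamma_k^2\le C\gamma^2$, while $c_k\le Ce^{-3\gamma k^{1/3}}$.

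Let $I=[a,a']$ be a time interval, and put $t_k=a+(a'-a)/k$ and $\ell_k=t_k-t_{k+1}$. Define
$$\phi_k(X)=\phi\big(\ell_k^{-1/2}X(t_{k+1}+\ell_k\,\cdot)\big),\qquad F_I(X)=\sum_{k\ge1}c_k\phi_k(X),\qquad g=A\tanh .$$
The functional $F_I$ has bounded Fréchet derivatives of every order. We study the equation
$$dX=\varsigma(Y)\,dB,\qquad Y_t=\mathbb E_t\big[g(s+F_I(X))\big],\qquad t\in I, \tag{5.7}$$
where $s$ is $\mathscr F_a$-measurable.

Define functions $u_k\in\mathscr C$ and $U_k$, independent of $I$, by
$$u_1=g,\qquad u_{k+1}(j)=(\mathcal Su_k)((1-\gamma_k)j),\qquad U_k(s)=u_k(s/c_k).$$
By Lemma 5.1, $U_k(s)\le U_{k+1}(s)\le U_k(s+c_k)$. Hence $U_k$ increases to a nondecreasing function $U$, and
$$U(s-r_k)\le U_k(s)\le U(s). \tag{5.8}$$

Given an $\mathscr F_{t_N}$-measurable $S_N$, a *trajectory from $t_N$* is a solution on $[t_N,t_1]$ of
$$dX=\varsigma(Y)\,dB,\qquad Y_t=\mathbb E_t[g(S_1)],\qquad S_k:=S_N+\sum_{l=k}^{N-1}c_l\phi_l(X).$$
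By Brownian scaling and induction on $k$, its restriction to $[t_{k+1},t_k]$ is problem (5.2) with $u=u_k$ and $j=S_{k+1}/c_k$. So for each $S_N$ the trajectory exists, is unique up to adding a constant to $X$, and satisfies
$$Y_{t_k}=U_k(S_k). \tag{5.9}$$

**Lemma 5.2.** *If $\gamma$ is sufficiently small, the following holds.*

1. *There is $s_*\in\mathbb R$ with $U(s_*-)\le-A/2$ and $U(s_*+)\ge A/2$.*
2. *For all $N$ and all $K\ge1$, any two trajectories from $t_N$ satisfy*
$$\mathbb E|Y_{t_1}-Y'_{t_1}|^{1/2}\le e^{CK}\,\mathbb E|Y_{t_N}-Y'_{t_N}|^{1/2}+C/K. \tag{5.10}$$

*Proof.* For two trajectories, which may coincide, put $p_k=u_k[S_k/c_k,S_k'/c_k]$. On $[t_{k+1},t_k]$, Lemma 5.1 applies conditionally, with $\rho=p_k$ and $p=p_{k+1}/(1-\gamma_k)$. We have
$$h(p_{k+1})\ge h(p)-\gamma_kp,\qquad \gamma_kp\le\tfrac\mu8\,\mathbb E_{t_{k+1}}[p_k^2]+C\gamma_k^2 .$$
Summing assertion 1 of Lemma 5.1 over $k$ gives
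$$\delta\ge h(p_N)\ge\mathbb E_{t_N}\Big[h(p_1)+\frac\mu8\sum_{k<N}p_k^2\Big]-C\gamma^2. \tag{5.11}$$

To prove assertion 1, take both trajectories equal and $S_N$ deterministic. By assertion 3 of Lemma 5.1, $\operatorname{Var}(Y_{t_1})\le C\sum_{k<N}\mathbb Ep_k^2$. Since $g'=(A^2-g^2)/A$, we also have $h(p_1)\ge A^2-Y_{t_1}^2$. So (5.11) gives, for a constant $c\in(0,1]$ independent of $N$ and $\gamma$,
$$p_N\ge c\big(A^2-\mathbb EY_{t_1}^2+\operatorname{Var}Y_{t_1}\big)-C\gamma^2=c\,(A^2-Y_{t_N}^2)-C\gamma^2 .$$

Choose $\gamma$ with $C\gamma^2\le cA^2/4$. Then $u_N'\ge cA^2/2$ wherever $|u_N|\le A/2$. Thus $U_N$ rises from $-A/2$ to $A/2$ on an interval of length at most $2c_N/(cA)$, which tends to zero. The zeros of $U_N$ and $U_{N+1}$ differ by at most $c_N$, so they converge to some $s_*$. This proves assertion 1.

To prove assertion 2, put $J=\sum_{k=2}^Np_k^2$. Iterating assertion 2 of Lemma 5.1 gives
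$$\mathbb E\big[e^{-CJ}|Y_{t_1}-Y_{t_1}'|^{1/2}\big]\le\mathbb E|Y_{t_N}-Y_{t_N}'|^{1/2}.$$
By (5.11), $\mathbb P(J>K)\le C/K$. Splitting according to whether $J\le K$ proves (5.10). ∎

We fix such a $\gamma$ from now on.

**Theorem 5.3.** *Let Assumption 3 hold.*

1. *Every solution of (5.7) satisfies $U(s-)\le Y_a\le U(s+)$ almost surely.*
2. *For $I=[0,1]$, $X_0=0$ and $s=s_*$, equation (5.7) has a solution with $Y_0\ge A/2$ and a solution with $Y_0\le-A/2$.*

*Proof.* A solution of (5.7) is a trajectory from every $t_N$, with $S_N\in[s,s+r_N]$. By (5.8) and (5.9),
$$U(s-r_N)\le Y_{t_N}\le U(s+r_N). \tag{5.12}$$
Letting $N\to\infty$ proves assertion 1.

Let $s$ be a continuity point of $U$. Let $Y^N$ be the trajectory from $t_N$ with $S_N=s$, extended as a constant to $[0,t_N]$. It solves (5.7) with $F_I$ replaced by $\sum_{k<N}c_k\phi_k$.

For $N'\ge N$, both $Y^N$ and $Y^{N'}$ are trajectories from $t_N$ that satisfy (5.12). In (5.10), let $N\to\infty$ and then $K\to\infty$. This shows that the bounded variables $Y^N_1$ form a Cauchy sequence in $L^2$. The martingales $Y^N$ and the integrals $\int\varsigma(Y^N)\,dB$ therefore converge, and the limit solves (5.7). Call it $Y^s$. It satisfies $Y_0^s=U(s)$.

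For two continuity points $s,s'$, letting $N\to\infty$ in (5.10) gives
$$\mathbb E|Y_1^s-Y_1^{s'}|^{1/2}\le e^{CK}|U(s)-U(s')|^{1/2}+C/K .$$
Hence $Y_1^s$ converges in $L^2$ as $s\downarrow s_*$ through continuity points. The limit solves (5.7) for $s_*$ and starts at $U(s_*+)$. Letting $s\uparrow s_*$ gives a solution that starts at $U(s_*-)$. ∎

## 6. Application to systems with one constant delay

Let $\sigma_0\in C_b^\infty(\mathbb R^{m_0};\mathbb R^{n\times d})$ satisfy $\sigma_0\sigma_0^\top\ge\kappa\mathbb I_n$. For $y\in\mathbb R^{m_0+18}$, let $y^\circ$ denote the first $m_0$ components. Let $\mathscr K(\sigma_0)$ be the class of plain systems
$$\begin{cases}
dx(t)=b(t,y(t))\,dt+\sigma_0(y^\circ(t))\,dB(t),& x=0\text{ on }[-\theta,0],\\
dy(t)=-f(t,x(t-\theta),y(t))\,dt+z(t)\,dB(t),& y(T)\text{ a given constant},
\end{cases} \tag{6.1}$$
with $b,f\in C_b^\infty$.

Let $T>\theta$. Brownian scaling preserves this class, so we may assume $\theta\ge5$ and $T\ge\theta+4$.

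Suppose that $\sigma_0\sigma_0^\top$ is not constant. By polarization, $|e^\top\sigma_0|^2$ is nonconstant for some unit vector $e\in\mathbb R^n$. Hence there are $y_*,\mathbf v\in\mathbb R^{m_0}$ such that
$$\varsigma(r)=e^\top\sigma_0(y_*+r\mathbf v)$$
satisfies Assumption 3. We write $X=e^\top x$.

### 6.1 Realization of path functionals

A *feature* is a functional $R(X)=\int\chi_R(t)e^{i\omega_RX_t}dt$, where $\omega_R>0$ and $\chi_R$ is a smooth probability density supported in $(0,1)$.

Consider a functional $F=\sum_kH_k(R_k)$, where $R_k$ is a vector of six features and $H_k\in C_b^\infty(\mathbb C^6;\mathbb R^2)$. We call $F$ *admissible* if there are $\varepsilon_k\in(0,1]$ such that, for every $l$,
$$\sup_k\,k^l\Big(\varepsilon_k\max_{R\in R_k}(1+\omega_R)^l\|\chi_R\|_{C^l}+\varepsilon_k^{-l}\|H_k\|_{C^l}\Big)<\infty. \tag{6.2}$$
Features take values in the unit disc, so $H_k$ may be cut off outside the unit polydisc. We use three facts.

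- Constants and sums of admissible functionals are admissible. For sums, interleave the two series.
- For $I\subset[0,1]$, the functional $F_I$, placed in either component, is admissible with $\varepsilon_k=e^{-k^{1/4}}$.
- Any series of the above form becomes admissible when its terms are multiplied by sufficiently small positive numbers.

**Lemma 6.1.** *Let $F$ be admissible. Let $\beta:[0,T]\to\mathbb R$ and $\Lambda:[0,T]\to\mathbb R^2$ be smooth and vanish on $[2,T]$. Consider on $[0,1]$ the equations*
$$dX=\beta(t)(Y^+-Y^-)\,dt+\varsigma(\langle\Lambda(t),Y\rangle)\,dB,\qquad X_0=0,\qquad Y_t=\mathbb E_t[g(F(X))], \tag{6.3}$$
*where $Y=(Y^+,Y^-)$ and $g$ acts componentwise. There is a system in $\mathscr K(\sigma_0)$, having $Y$ among its backward components, with two properties. Each of its solutions restricts to a solution of (6.3), and each solution of (6.3) extends to one of its solutions.*

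*Proof.* The idea is to let later noise select one term of the series, evaluate that term on the delayed path, and recover the sum by taking the conditional expectation.

**Step 1: the selector.** Let $\chi_0=\chi'+\chi''$, where $\chi'$ and $\chi''$ are smooth probability densities supported in the first and last third of $(3,4)$. Put
$$R_0=\int\chi_0(t)e^{iX_t}dt=R'+R''.$$
Suppose $dX=\varsigma(0)\,dB$ on $[3,4]$. Then $|R_0|^2$ is independent of $\mathscr F_3$, and
$$|R_0|^2=|R'|^2+|R''|^2+2|R'||R''|\cos(\varphi+G).$$
Here $G$ is the Gaussian increment over the middle third, and it is independent of $(|R'|,|R''|,\varphi)$. With positive probability both moduli exceed $0.9$. So the law of $|R_0|^2$ dominates a positive multiple of Lebesgue measure on $[1,3]$.

Take disjoint subintervals of $[1,3]$ with lengths of order $k^{-2}$. Choose smooth functions $\varpi_k,\tilde\varpi_k$ supported in the $k$-th interval, such that $\tilde\varpi_k=1$ on the support of $\varpi_k$ and $\mathbb E\varpi_k(|R_0|^2)=1$. They can be chosen so that each $C^l$ norm grows at most polynomially in $k$.

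**Step 2: the coefficients.** Write
$$y=(y^\circ,Y,q,r,w)\in\mathbb R^{m_0}\times\mathbb R^2\times\mathbb R^2\times\mathbb C^6\times\mathbb C,$$
with terminal value $(y_*,0,0,0,0)$. Take $b=\beta(t)(Y^+-Y^-)e$ and
$$\begin{aligned}
f^w&=\chi_0(t-\theta)\,e^{iX(t-\theta)},\\
f^r&=\sum_k\varepsilon_k\tilde\varpi_k(|w|^2)\big(\chi_R(t-\theta)\,e^{i\omega_RX(t-\theta)}\big)_{R\in R_k},\\
f^q&=\chi(t-4)\sum_k\varpi_k(|w|^2)H_k(r/\varepsilon_k),\\
f^Y&=\chi(t-2)\,g(q),\qquad f^\circ=-\langle\Lambda'(t),Y\rangle\mathbf v .
\end{aligned}$$
In $b$ and $f^\circ$ we cut off $Y$ smoothly outside $[-1,1]^2$. This has no effect on solutions, since $|Y^\pm|\le A$. By (6.2), the series converge in every $C^l$ norm. Thus $b,f\in C_b^\infty$.

**Step 3: the solutions.** In any solution, $y^\circ=y_*$ and $b=0$ on $[2,T]$, so Step 1 applies. Taking conditional expectations in the backward equations, in order, gives
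$$\begin{aligned}
w(t)&=R_0,&&4\le t\le\theta+3,\\
r(t)&=\textstyle\sum_k\varepsilon_k\tilde\varpi_k(|R_0|^2)R_k(X),&&4\le t\le\theta,\\
q(t)&=\mathbb E_t\big[\textstyle\sum_k\varpi_k(|R_0|^2)H_k(R_k(X))\big]=F(X),&&1\le t\le3,\\
Y_t&=\mathbb E_t[g(F(X))],&&0\le t\le2,\\
y^\circ(t)&=y_*+\langle\Lambda(t),Y_t\rangle\mathbf v,&&0\le t\le2 .
\end{aligned}$$
Hence (6.3) holds.

Conversely, take a solution of (6.3) and keep $Y$ constant on $[1,2]$. Define $y^\circ$ by the last line, and by $y_*$ after time $2$. Define $x$ by the forward equation. Then define $w,r,q$ and a new $Y$, in this order, by their backward equations. The computation above shows that the new $Y$ agrees with the given one on $[0,2]$. Martingale representation supplies $z$. ∎

### 6.2 Failure of uniqueness and of existence

**Theorem 6.2.** *Let $\sigma_0\in C_b^\infty(\mathbb R^{m_0};\mathbb R^{n\times d})$ be uniformly elliptic, and let $T>\theta>0$. The following are equivalent.*

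1. *The matrix $\sigma_0\sigma_0^\top$ is constant.*
2. *Every system in $\mathscr K(\sigma_0)$ has at most one $\mathbb F$-adapted solution.*
3. *Every system in $\mathscr K(\sigma_0)$ has at least one $\mathbb F$-adapted solution.*

*Proof.* By Theorem 4.3, assertion 1 implies assertions 2 and 3. Assume from now on that $\sigma_0\sigma_0^\top$ is not constant.

**Step 1: two solutions.** Apply Lemma 6.1 with $\beta=0$, with $\Lambda=(1,0)$ on $[0,1]$, and with $F=(s_*+F_{[0,1]},0)$. Then (6.3) is (5.7). Theorem 5.3 gives two solutions with different values of $y(0)$. So assertion 2 fails.

**Step 2: an auxiliary functional.** For an interval $I$ and $\omega>0$, put $\Xi(I,\omega)=R''\overline{R'}$. Here $R'$ and $R''$ are features of frequency $\omega$, supported in the first and last third of $I$. Suppose that $dX=\varsigma(0)\,dB$ on $I$.

Then $\Xi\neq0$ almost surely. Indeed, write $X$ on the support of a feature as a bridge plus an affine function with an independent Gaussian slope. As a function of the slope, the feature is the Fourier transform of a nonzero compactly supported function, so its zeros are isolated.

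The increment of $X$ over the middle third contributes an independent Gaussian phase to $\Xi$. Hence $\operatorname{Im}\Xi$ has no atoms. It is also symmetric, by the symmetry $B\mapsto-B$. If $\omega^2\alpha(0)|I|\ge1$, then $\arg\Xi$ has a density bounded by an absolute constant.

**Step 3: the data.** Define
$$V(r)=U(s_*+r)-U(s_*-r).$$
This function is odd and nondecreasing, and $v_*:=V(0+)>0$ by Lemma 5.2. Let $\nu_k$ be probabilities proportional to $e^{-k^2}$.

Put $\tau_k=1/(6k)$, and let $I_k$ and $I_k'$ be the first and second halves of $[\tau_{k+1},\tau_k]$. Choose a smooth $\beta$ that vanishes outside the middle thirds of the intervals $I_k$. Take the integrals $\beta_k=\int_{I_k}\beta\,dt$ positive and so small that
$$\omega_k:=\frac{\pi}{2\beta_kv_*\nu_{k+1}}\quad\text{satisfies}\quad\omega_k^2\alpha(0)|I_k|\ge1 .$$
Define the functionals
$$\psi_k=\operatorname{Im}\Xi(I_k,\omega_k),\qquad\zeta_k=\operatorname{Im}\Xi(I_k',1),\qquad\Theta=\operatorname{Im}\Xi([\tfrac16,\tfrac13],1).$$

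Under the law of Step 2, $\Theta$ has no atoms. So there are disjoint open intervals $J_k$ with $\mathbb P(\Theta\in J_k)=\nu_k$. Choose $\varrho_k\in C_b^\infty(\mathbb R)$, positive on $J_k$ and zero elsewhere. Take these functions so small that $V(\sup\varrho_k)\le(1+2^{-k})v_*$ and that
$$P=\sum_k\varrho_k(\Theta)\,\psi_k\zeta_k$$
is admissible. Each term uses six features.

Let $I^+=[\frac12,\frac23]$ and $I^-=[\frac56,1]$. Choose $\Lambda$ equal to $0$ on $[0,\frac13]$, to $(1,0)$ on $I^+$, and to $(0,1)$ on $I^-$. Finally, put
$$F=\big(s_*+P+F_{I^+},\ \ s_*-P+F_{I^-}\big).$$
By Lemma 6.1, it suffices to show that (6.3) has no solution. Suppose that it has one.

**Step 4: identification of the drift.** On $[0,\frac13]$ the volatility is $\varsigma(0)$ and the drift is bounded. By Girsanov's theorem, $\psi_k\ne0$ almost surely.

The variables $\zeta_k$ and $\Theta$ depend only on the increments of $B$ over their own intervals. In particular, $\zeta_k$ has no atoms and is independent of $(\psi_k,\Theta)$. It follows that $P$ has no atoms. So $s_*\pm P$ are almost surely continuity points of $U$.

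On $I^\pm$, the pair $(X,Y^\pm)$ solves (5.7) with $s=s_*\pm P$. By Theorem 5.3, $Y^\pm$ equals $U(s_*\pm P)$ at the left endpoint of $I^\pm$. Therefore, for $t\le\frac16$,
$$Y_t^+-Y_t^-=\mathbb E_t[V(P)]=\sum_l\mathbb E_t[V_l(\psi_l\zeta_l)],\qquad V_l(r):=\mathbb E\,V(\varrho_l(\Theta)r).$$
Each $V_l$ is odd, and $v_*\nu_l\le V_l(r)\le(1+2^{-l})v_*\nu_l$ for $0<r\le1$.

Let $t\in I_k$. For $l\le k$, the variable $\zeta_l$ is symmetric and independent of $\mathscr F_t\vee\sigma(\psi_l)$, so the $l$-th term vanishes. For $l>k$, the variable $\psi_l\zeta_l$ is $\mathscr F_t$-measurable. Put $\epsilon_k=\operatorname{sign}(\psi_k\zeta_k)$. Then
$$Y_t^+-Y_t^-=\sum_{l>k}V_l(\psi_l\zeta_l)=v_*\nu_{k+1}\big(\epsilon_{k+1}+O(2^{-k})\big),\qquad t\in I_k, \tag{6.4}$$
with a deterministic bound on the error.

**Step 5: the contradiction.** Let $\Xi_k$ denote $\Xi(I_k,\omega_k)$ evaluated on the path $\varsigma(0)B$. By (6.4) and the choice of $\omega_k$,
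$$\psi_k=\operatorname{Im}\Big(e^{\,i\pi\epsilon_{k+1}/2+iO(2^{-k})}\,\Xi_k\Big).$$
Put $\tilde\epsilon_k=\operatorname{sign}(\zeta_k\operatorname{Re}\Xi_k)$. It depends only on the increments of $B$ over $[\tau_{k+1},\tau_k]$. Since $\arg\Xi_k$ has a uniformly bounded density,
$$\mathbb P(\epsilon_k\ne\epsilon_{k+1}\tilde\epsilon_k)\le C2^{-k}.$$
So for $k>N$ we have $\epsilon_N=\epsilon_k\tilde\epsilon_{k-1}\cdots\tilde\epsilon_N$ outside an event of probability at most $C2^{-N}$.

Let $\mathscr G_k$ be generated by the increments of $B$ after $\tau_k$. The product $\tilde\epsilon_{k-1}\cdots\tilde\epsilon_N$ is $\mathscr G_k$-measurable. The sign $\epsilon_k$ has mean zero and is independent of $\mathscr G_k$. Hence
$$\mathbb E\big|\mathbb E[\epsilon_N\mid\mathscr G_k]\big|\le C2^{-N}.$$
The $\sigma$-fields $\mathscr G_k$ increase to the $\sigma$-field generated by $B$, and $\epsilon_N$ is measurable with respect to its completion. So the left side tends to $\mathbb E|\epsilon_N|=1$ as $k\to\infty$. This is impossible for large $N$, and assertion 3 fails. ∎

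**Remark 6.1.** The restriction $T>\theta$ is sharp. If $T\le\theta$, the delayed argument in (6.1) is the known initial path. For square $\sigma_0$, Delarue's theorem [6] then gives a unique solution.

**Example 6.3.** Take $n=d=m_0=1$ and $\sigma_0(y)=1+\varepsilon\sin y$ with $0<\varepsilon<1$. Every system in $\mathscr K(\sigma_0)$ is uniquely solvable for $T\le\theta$. For each $T>\theta$, however small $\varepsilon$ is, one system in the class has at least two solutions and another has none.

## 7. Appendix

We list the standard facts used above.

### 7.1 Backward equations and change of measure

**Lemma 7.1** (see [19] for (i) and [10] for (ii)).

*(i) Let $(Y,Z)$ be a square integrable solution of $dY=-G\,dt+Z\,dB$ with $|G_t|\le L|Z_t|+K_t$. Then*
$$|Y_t|^2\le C(L,T)\,\mathbb E_t\Big[|Y_T|^2+\Big(\int_t^TK_s\,ds\Big)^2\Big].$$

*(ii) If $\mathbb E_\tau\int_\tau^T|Z|^2ds\le L$ for all stopping times $\tau\le T$, then $\mathbb E_t\big[(\int_t^T|Z|^2ds)^2\big]\le2L^2$.*

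**Lemma 7.2.** *Let $W$ be a Brownian motion. For a bounded progressive process $\lambda$, let $\mathbb E^\lambda$ denote expectation under the measure whose density is the stochastic exponential of $\int\lambda^\top dW$ at time $T$. Then $|\mathbb E_t^\lambda\xi|^2\le C\,\mathbb E_t|\xi|^2$, where $C$ depends only on $T$ and the bound on $\lambda$. If $\lambda'$ is another such process and $|\xi|\le1$, then*
$$|\mathbb E_t^\lambda\xi-\mathbb E_t^{\lambda'}\xi|^2\le\mathbb E_t^\lambda\int_t^T|\lambda-\lambda'|^2ds .$$

The first bound is the Cauchy–Schwarz inequality. The second is Pinsker's inequality combined with Girsanov's formula for the relative entropy.

### 7.2 Functionals of Brownian motion

**Lemma 7.3** (see [13]).

*(i) Let $\tilde B$ be an independent copy of $B$. For every square integrable functional $F$,*
$$\mathbb E|F(B\cos\varepsilon+\tilde B\sin\varepsilon)-F(B)|^2\ge2(1-\cos\varepsilon)\operatorname{Var}F(B).$$

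*(ii) Let $F$ be bounded on $C([0,1];\mathbb R^d)$, with a bounded continuous Fréchet derivative. For every bounded progressive process $\beta$,*
$$\mathbb E\Big[DF(B)\Big[\int_0^\cdot\beta\,dt\Big]\Big]=\mathbb E\Big[F(B)\int_0^1\beta^\top dB\Big].$$

In (i), the left side equals $2\sum_{l\ge1}(1-\cos^l\varepsilon)\|F_l\|_{L^2}^2$, where $F_l$ is the $l$-th Wiener chaos of $F$. Part (ii) is the integration by parts formula on Wiener space.
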